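# A SCALE-FREE ERROR TOLERANCE, ATTAINED WITH LINEAR WORK, FOR RETROSPECTIVE APPROXIMATION ON CONVEX SAMPLE PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) solves a simulation-optimization problem through sample-path problems of growing size $m$. Its classical efficiency theorem needs the convergence rate of the exact sample-path solutions to be known, and it assumes a bound on the solver's work. We remove both requirements when the sample paths are convex and Lipschitz, the dimension is fixed, and individual replications can be re-evaluated. We give (i) a procedure that uses $O(m)$ function values and meets a tolerance set by the influence of $m^\gamma$ replications, for any fixed $\gamma\in(0,1/2)$; (ii) a proof that it attains, up to a constant factor and a superpolynomially small term, the mean squared error of an exact solution based on a fixed fraction of the sample; and (iii) conditions under which it shares the limit law of the exact solution. Result (ii) needs no smoothness or growth condition. It measures error in the seminorm of the subgradient covariance at the optimum. It holds in expectation if that subgradient is bounded, and in probability under a moment condition.

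## 1 INTRODUCTION AND PROBLEM STATEMENT

Simulation-Optimization (SO) seeks a minimizer of a function that can only be estimated by simulation. Throughout, we study the following convex version.

**Given:** A compact convex set $D\subset\mathbb R^q$ with nonempty interior, and an oracle that returns $f_i(x)=F(x,\xi_i)$ for any $x\in D$ and any index $i$. The $\xi_i$ are independent copies of $\xi$. Each $F(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz on $D$, and $L(\xi)$ and $F(x,\xi)$ are integrable.

**Find:** A minimizer $x^*$ of $G(x)=\mathrm E\,F(x,\xi)$ over $D$.

Work is the number of oracle calls. In its $k$th iteration, RA forms $S=\sum_{i\le m_k}f_i$ and computes a point $X_k$ within a tolerance $\varepsilon_k$ of an exact minimizer $X_k^*$ of $S$.

The main result of Pasupathy (2006, Theorems 3–6) is that $\varepsilon_k^2$ should have the order of the mean squared error (MSE) of $X_k^*$. Then $X_k$ inherits that MSE, and work times squared error stays bounded. This result has two limitations. First, the bound on the work is a hypothesis. Second, the MSE of $X_k^*$ is unknown, and the recommended choice $\varepsilon_k\propto m_k^{-1/2}$ matches it only when it has order $1/m_k$. For example, let $F(x,\xi)=\|x\|^\beta+\xi^Tx$ on the unit ball, with $\beta>1$ and $\xi$ bounded, centered and nonzero. The MSE then has order $m_k^{-1/(\beta-1)}$.

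We address three questions.

(i) How accurately can an arbitrary convex sample-path problem be solved with $O(m_k)$ work?

(ii) Is that accuracy enough to inherit the error of the exact solution, whatever its rate?

(iii) Is it enough to inherit the limit law?

Section 3 treats the first question and Section 4 the other two. Section 5 gives the numerical procedure and its analysis.

Unlike Pasupathy (2006), we need the sample paths themselves to be convex. Our results are for fixed $q$ and large sample sizes. They assume exact arithmetic and do not count computation between oracle calls.

## 2 LITERATURE REVIEW

### 2.1 Stochastic Approximation and Adaptive Methods

For smooth objectives with a positive definite Hessian, averaged stochastic approximation has the limit law of the exact sample-path solution (Polyak and Juditsky 1992). Frostig et al. (2015) and Jiang and Pananjady (2026) give finite-sample results for smooth, strongly convex problems.

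Juditsky and Nesterov (2014) adapt to an unknown degree of uniform convexity, up to a logarithmic factor. Zhu et al. (2016) adapt to an individual convex function in one dimension, up to a logarithmic factor and under a polynomial growth condition on its modulus. These two methods use noisy subgradients and do not revisit replications, so their oracle differs from ours.

### 2.2 Sample Average Approximation and RA

RA is due to Chen and Schmeiser (2001). Pasupathy (2010) and Royset and Szechtman (2013) choose its parameters from a given convergence rate of the solver. Newton et al. (2021) treat smooth, possibly nonconvex sample paths. Pasupathy and Song (2021) treat two-stage linear programs. For smooth, strongly convex sums with bounded condition number, polynomially small error is attainable with linear work (Hannah et al. 2018).

The closest result we know is that of Chen et al. (2026). For classes of nonsmooth costs, with density conditions and a positive definite Hessian of $G$, they reproduce the limit law of the exact solution with $O(m\log m)$ subgradient evaluations. We use $O(m)$ function values, need no density or Hessian, and allow nonstandard rates. Their method is much simpler and allows growing dimension. In its setting it also reaches a smaller optimization error than we guarantee.

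## 3 CONDITIONS FOR GUARANTEED ACCURACY

In this section the sample is fixed, and probabilities refer to the procedure's own randomization. Fix $\gamma\in(0,1/2)$ and put
$$\varphi_m=\exp(-m^{\gamma/15}).$$
A subgradient of $f$ at $y$ is a vector $g$ with $f(x)\ge f(y)+g^T(x-y)$ for all $x\in D$.

**Theorem 1** *Assume that*

(i) *$f_1,\dots,f_m$ are convex and $L$-Lipschitz on $D$, where $L>0$, and $S=\sum_i f_i$;*

(ii) *$y\in D$, and $g_i$ is a subgradient of $f_i$ at $y$;*

(iii) *$m\ge m_0(D,\gamma)$.*

*Then the procedure of Section 5, which is told only $D$, $\gamma$ and $m$, returns a point $X\in D$ with the following properties.*

(a) *The work is at most $c\,q^3(q+1/\gamma)\,m$, where $c$ is an absolute constant.*

(b) *With probability at least $1-\varphi_m$ there is $x^\circ\in D$ such that, with $u=x^\circ-y$,*
$$S(X)\le S(x^\circ)+L\varphi_m^3,\tag{1}$$
$$S(x^\circ)-S(y)\le m^\gamma\max_i|g_i^Tu|+C_q\Big(-\sum_i g_i^Tu\Big)_++L\varphi_m^3.\tag{2}$$
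*Here $C_q$ depends only on $q$.*

The proof is in Section 5.4.

To interpret (2), let $y=X^*$ minimize $S$. Extend each $f_i$ to $\mathbb R^q$ by $x\mapsto\min_{z\in D}\{f_i(z)+L\|x-z\|\}$. The subdifferential sum rule gives subgradients with
$$\|g_i\|\le L,\qquad \sum_i g_i^T(x-X^*)\ge0\quad(x\in D).\tag{3}$$
The middle term of (2) then vanishes. The remaining tolerance is $m^\gamma$ times the largest first-order effect of one replication, whereas sampling noise is typically $m^{1/2}$ times such an effect. This tolerance is affine invariant and involves no condition number.

If the $f_i$ have a common minimizer, we may take every $g_i=0$. Then $S(X)\le\min S+2L\varphi_m^3$.

Theorem 2 translates the guarantee into the usual termination criterion.

**Theorem 2** *Assume (i) and (iii) of Theorem 1, and let $X^*$ minimize $S$. Assume that $\varepsilon>0$ satisfies*
$$S(x)-S(X^*)>m^\gamma L\varepsilon+2L\varphi_m^3\quad\text{for all }x\in D\text{ with }\|x-X^*\|=\varepsilon.\tag{4}$$
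*Then $\|X-X^*\|<\varepsilon$ with probability at least $1-\varphi_m$.*

**Proof:** By convexity, $S(x)-S(X^*)>m^\gamma L\|x-X^*\|+2L\varphi_m^3$ whenever $\|x-X^*\|\ge\varepsilon$. Apply Theorem 1 with the subgradients in (3). Inequality (2) forces $\|x^\circ-X^*\|<\varepsilon$. Then (1) and (2) give $S(X)-S(X^*)\le m^\gamma L\varepsilon+2L\varphi_m^3$, which forces $\|X-X^*\|<\varepsilon$. □

Suppose, for instance, that $S(x)-S(X^*)\ge\mu m\|x-X^*\|^2$, with $\mu>0$ and $L$ fixed. For large $m$, the tolerance $\varepsilon=2(L/\mu)m^{\gamma-1}$ is then met with linear work. Thus the penalty for tolerances finer than $m^{-1/2}$ in the work model of Pasupathy (2006, Theorem 5) can be avoided, even for nonsmooth sample paths.

## 4 EFFICIENCY WITHOUT AN ERROR-TOLERANCE SEQUENCE

We run RA with $m_k=2^k$, starting once $m_k\ge m_0$, and let $X_k$ be the output of the procedure. No sequence $\{\varepsilon_k\}$ is supplied. By Theorem 1(a), the total work $W_k$ through iteration $k$ always satisfies
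$$W_k\le 2c\,q^3(q+1/\gamma)\,m_k.$$
Let $X_k^*$ be any measurable choice of exact minimizer for sample size $m_k$. Minimizers need not be unique.

Let $g(\xi)$ be a measurable subgradient of $F(\cdot,\xi)$ at $x^*$ whose mean $\bar g$ satisfies $\bar g^T(x-x^*)\ge0$ on $D$. One exists with $\|g(\xi)\|\le L(\xi)$. This follows from the extension used for (3) and the identity $\partial G=\mathrm E\,\partial F$ for finite convex integrands with finite expectation (Shapiro, Dentcheva, and Ruszczyński 2009, Chapter 7). Write
$$\Sigma=\operatorname{Cov}g(\xi),\qquad \|u\|_\Sigma^2=u^T\Sigma u,\qquad \mathrm{MSE}_\Sigma(X)=\mathrm E\|X-x^*\|_\Sigma^2.$$
The matrix $\Sigma$ may be singular.

**Theorem 3**

(a) *If $\mathrm E\|g(\xi)\|^p<\infty$ for some $p>2$ with $\gamma+1/p\le1/2$, then*
$$\|X_k-x^*\|_\Sigma^2=O_p\big(\mathrm{MSE}_\Sigma(X_{k-1}^*)+\varphi_{m_k}\big).$$

(b) *If $g(\xi)$ is bounded, then there are a constant $C$ and an integer $\ell$, independent of $k$, such that for all large $k$*
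$$\mathrm{MSE}_\Sigma(X_k)\le C\big(\mathrm{MSE}_\Sigma(X_{k-\ell}^*)+\varphi_{m_k}\big).$$

*If $\Sigma$ is nonsingular, both conclusions also hold for the Euclidean norm.*

**Proof:** We show that if $X_k$ is far from $x^*$, then so are the exact solutions of many subsamples. Write $m=m_k$, $\varphi=\varphi_m$ and $X=X_k$, and assume $\Sigma\ne0$.

Almost surely $g_i-\bar g=\Sigma^{1/2}e_i$, where $g_i=g(\xi_i)$ and $e_i$ lies in the range $U$ of $\Sigma$. The $e_i$ have mean zero and identity covariance on $U$. Put
$$\Delta_i(x)=f_i(x)-f_i(x^*)-(g_i-\bar g)^T(x-x^*)\ \ge\ \bar g^T(x-x^*)\ \ge\ 0.$$
For an index set $I$, let $S_I$, $\Delta_I$ and $Z_I$ be the sums over $I$ of $f_i$, $\Delta_i$ and $e_i$. We omit $I$ for the whole sample. Then
$$S_I(x)-S_I(x^*)=\Delta_I(x)+Z_I^T\Sigma^{1/2}(x-x^*).\tag{5}$$

*Step 1: a good event.* Fix $K=2^\ell\ge2$ and split the indices into $m'=m/K$ consecutive groups of size $K$. Let $\bar e_j$ and $\Omega_j$ be the mean and covariance of $e_i$ when $i$ is uniform in group $j$. Put
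$$\Omega=\sum_j\Omega_j,\qquad \tau=\sqrt{Km}+\|Z\|,\qquad \theta=C_1\tau/m.$$
The constants $C_0,C_1,C_2$, chosen below, depend only on $q$. Let $\mathcal E$ be the event that

- $\max_iL(\xi_i)\le\varphi^{-2}$, and Theorem 1(b) holds with $y=x^*$ and $L=\varphi^{-2}$;
- $m^\gamma\max_i\|e_i\|\le\sqrt m$ and $2\theta\max_i\|e_i\|\le1$;
- the eigenvalues of $\Omega$ on $U$ lie in $[m'/4,\,2m']$.

Steps 2 and 3 take place on $\mathcal E$.

*Step 2: a point with small $\Delta$.* Let $u=x^\circ-x^*$. Since $\Delta(x^\circ)\ge m\bar g^Tu\ge0$ and $m^\gamma\le m/2$,
$$m^\gamma\max_i|g_i^Tu|\le\sqrt m\,\|u\|_\Sigma+\tfrac12\Delta(x^\circ),\qquad -\sum_ig_i^Tu\le\|Z\|\,\|u\|_\Sigma.$$
Hence (1), (2) and (5) give
$$\Delta(x^\circ)\le2\big(\sqrt m+(C_q+1)\|Z\|\big)\|u\|_\Sigma+2\varphi,$$
$$\Delta(X)\le\Delta(x^\circ)+\|Z\|\big(\|u\|_\Sigma+\|X-x^*\|_\Sigma\big)+\varphi.$$
Let $x$ be whichever of $x^\circ$ and $X$ has the larger value of $\sigma=\|x-x^*\|_\Sigma$. If $\sigma\le\varphi$, then (6) below is immediate. Otherwise the two inequalities give $\Delta(x)\le C_0\tau\sigma$.

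*Step 3: a change of measure.* Form a set $I$ by choosing one index from each group, independently. Under $P$ the choices are uniform. Under $Q$, index $i$ of group $j$ has probability
$$\big(1-\theta\,v^T(e_i-\bar e_j)\big)/K\in[0,2/K],\qquad\text{where } v=\Sigma^{1/2}(x-x^*)/\sigma.$$
Note that $v$ is a unit vector in $U$. We have
$$\mathrm E_QZ_I=Z/K-\theta\,\Omega v,\qquad \mathrm E_Q\Delta_I(x)\le2C_0\tau\sigma/K,$$
$$\mathrm E_Q\|Z_I-\mathrm E_QZ_I\|^2\le2\operatorname{tr}\Omega\le4qm'\le4q(\tau/K)^2.$$
By Markov's inequality, with $Q$-probability at least $1/2$, both $\Delta_I(x)\le8C_0\tau\sigma/K$ and $\|Z_I-\mathrm E_QZ_I\|\le4\sqrt q\,\tau/K$.

Take $C_1=4(2+4\sqrt q+8C_0)$ and $C_2=1+2C_1+4\sqrt q$. We have $\theta v^T\Omega v\ge C_1\tau/(4K)$ and $\|\theta\Omega v\|\le2C_1\tau/K$. So on the event just described,
$$S_I(x)-S_I(x^*)\le-\tau\sigma/K,\qquad \|Z_I\|\le C_2\tau/K.$$
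Let $X_I$ be the exact minimizer for the subsample $I$, chosen by the rule that defines $X_{k-\ell}^*$. By (5) and $\Delta_I\ge0$,
$$-\tau\sigma/K\ge S_I(X_I)-S_I(x^*)\ge-\|Z_I\|\,\|X_I-x^*\|_\Sigma.$$
Thus $\|X_I-x^*\|_\Sigma\ge\sigma/C_2$ on that event.

Next,
$$\mathrm E_P(dQ/dP)^2=\prod_j(1+\theta^2v^T\Omega_jv)\le\exp\big(2C_1^2\tau^2/(Km)\big)=:\Psi.$$
By the Cauchy–Schwarz inequality, an event of $Q$-probability at least $1/2$ has $P$-probability at least $1/(4\Psi)$. Therefore, on $\mathcal E$,
$$\|X-x^*\|_\Sigma^2\le\varphi^2+4C_2^2\,\mathrm E_P\Big[\Psi\,\|X_I-x^*\|_\Sigma^2\,\mathbf 1\{\|Z_I\|\le C_2\tau/K\}\Big].\tag{6}$$
For each fixed $I$, the point $X_I$ has the law of $X_{k-\ell}^*$.

*Step 4: part (a).* Take $K=2$. We have $\max_i\|e_i\|=o_p(m^{1/p})$ and $\tau=O_p(\sqrt m)$. Also, $\Omega/m'$ converges in probability to $1-1/K$ times the identity on $U$. The first condition of $\mathcal E$ fails with probability at most $m\varphi^2\mathrm EL(\xi)+\varphi$. So $\Pr(\mathcal E)\to1$ and $\Psi=O_p(1)$. Markov's inequality, applied to $\mathrm E_P\|X_I-x^*\|_\Sigma^2$, now gives (a).

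*Step 5: part (b).* Suppose $\|e_i\|\le b$. For fixed $K$, Hoeffding's inequality gives $\Pr(\mathcal E^c)\le3\varphi$ for large $m$. Since $D$ is bounded, $\mathcal E^c$ contributes $O(\varphi)$ to the MSE.

Take $K\ge\max(2C_2,\,64qb^2C_1^2)$. When the indicator in (6) equals one, $\tau\le\sqrt{Km}+\|Z-Z_I\|+\tau/2$, and so
$$\Psi\le\exp\Big(16C_1^2+16C_1^2\,\frac{\|Z-Z_I\|^2}{Km}\Big).$$
For fixed $I$, the right side is independent of $X_I$. Its expectation is bounded uniformly in $m$, because Hoeffding's inequality gives
$$\Pr(\|Z-Z_I\|^2>tm)\le2q\,e^{-t/(2qb^2)}.$$
Taking expectations in (6) proves (b). The last assertion follows from equivalence of norms. □

Suppose that $g$ is bounded, $\Sigma$ is nonsingular, and the exact solutions have MSE $O(m_k^{-\alpha})$ for some unknown $\alpha>0$. Theorem 3(b) gives
$$\limsup_{k\to\infty}\ \mathrm E\big[W_k^{\alpha}\,\|X_k-x^*\|^2\big]<\infty.$$
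For $\alpha=1$ this implies the conclusion of Pasupathy (2006, Theorem 5(b)), now with no hypothesis on the work. The same algorithm covers every $\alpha$.

When the rescaled sample-path problems have a limit, the constant factors disappear as well.

**Theorem 4** *Assume that*

(i) *$\mathrm EL(\xi)^p<\infty$ for some $p>2$ with $\gamma+1/p\le1/2$;*

(ii) *$x^*$ is interior to $D$, and $r_k\to0$ is a deterministic sequence with $r_k\ge\varphi_{m_k}$;*

(iii) *the processes $Y_k(h)=\big(S(x^*+r_kh)-S(x^*)\big)/(r_k\sqrt{m_k})$ converge in law, uniformly on compact sets, to a finite process $Y$ with an almost surely unique minimizer $h^*$.*

*Then $\|X_k-X_k^*\|=o_p(r_k)$, and $(X_k-x^*)/r_k$ converges in law to $h^*$.*

**Proof:** We use the standard argument for convex processes (Hjort and Pollard 1993). Fix $\varepsilon>0$. Let $\omega_k$ be the infimum of $Y_k(h')-Y_k(h)$ over minimizers $h$ of $Y_k$ and feasible $h'$ with $\|h'-h\|=\varepsilon$.

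In a Skorokhod representation, the convergence in (iii) is almost sure. On every sphere centered at $h^*$, the minimum of $Y$ exceeds $Y(h^*)$. Convexity therefore forces all minimizers of $Y_k$ to converge to $h^*$. It follows that $(X_k^*-x^*)/r_k$ converges in law to $h^*$, and that $\omega_k$ converges in law to a positive random variable.

By (i), $L=1+\max_iL(\xi_i)$ is $o_p(m_k^{1/p})$. Hence
$$\frac{m_k^\gamma L\varepsilon r_k+2L\varphi_{m_k}^3}{r_k\sqrt{m_k}}=o_p(1).$$
So (4) holds at radius $\varepsilon r_k$ with probability tending to one, and Theorem 2 completes the proof. □

Theorem 4 covers the usual normal limit, where $r_k=m_k^{-1/2}$. It also covers the example of Section 1 for every $\beta>1$, with $r_k=m_k^{-1/(2\beta-2)}$.

## 5 AN RA ALGORITHM FOR THE $q$-DIMENSIONAL CASE

### 5.1 Overview

The procedure runs a bounded number of rounds. Each round minimizes a small weighted subsample very accurately, and then evaluates the whole sample at a few points. Later subsamples reproduce those evaluations exactly and retain the replications that looked extreme. A determinant argument shows that few rounds can have a large subsampling error. Each replication is overlooked in at most one round, so a Radon point of suitable rounds is accurate for the whole sample.

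Most of the ingredients are known:

- Subsampling while retaining violators is the idea of Clarkson (1995).
- Matching known totals is balanced sampling (Deville and Tillé 2004). Cosentino, Oberhauser, and Abate (2020) match gradients through Carathéodory's theorem.
- The layers below are barycentric spanners (Awerbuch and Kleinberg 2008), peeled as in Agarwal, Har-Peled, and Yu (2008).
- Differencing at random points follows Lee, Sidford, and Vempala (2018).
- The sweep is the center-of-gravity method, with a certificate in the spirit of Nemirovski, Onn, and Rothblum (2010). For centerpoint cuts, see Basu and Oertel (2017).
- The use of Radon points imitates Radon's proof of Helly's theorem.

We use four facts about $\mathbb R^q$. The first three are in Matoušek (2002, Chapter 1).

- *Radon:* any $q+2$ points split into two groups whose convex hulls share a point, called a Radon point.
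- *Helly:* if finitely many convex sets have empty intersection, then so do at most $q+1$ of them.
- *Centerpoint:* for a finite set, there is a point such that every closed halfspace containing it contains at least a fraction $1/(q+1)$ of the set.
- *Grünbaum (1960):* a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

### 5.2 Numerical Procedure Logic

Throughout, $m$ is large in terms of $D$ and $\gamma$. Put
$$n=\lceil m^{\gamma/7}\rceil,\qquad \eta=e^{-\sqrt n},\qquad \zeta=\eta L.$$
The number $\zeta$ appears only in the analysis. We write $\mathbf 1\in\mathbb R^m$ for the vector of ones.

**Differencing.** Shrink $D$ by the factor $1-\eta^2$ about a fixed interior point. Take an $\eta^2$-net of the result with at most $\eta^{-2q-1}$ points. Translate it by one uniform random vector in $[0,\eta^3]^q$ to obtain a set $\Gamma$. Every point of $D$ is within $\eta$ of $\Gamma$.

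For $x\in\Gamma$, let $b_i(x)$ be the vector of forward difference quotients of $f_i$ at $x$ with step $h=\eta^{2q+8}$. It costs $q+1$ calls, all inside $D$. Let $B(x)$ be the $m\times q$ matrix with rows $b_i(x)^T$.

**Lemma 1** *With probability at least $1-\eta$, for all $i$, all $x\in\Gamma$ and all $z\in D$,*
$$\|b_i(x)\|\le2L,\qquad f_i(z)\ge f_i(x)+b_i(x)^T(z-x)-\zeta.\tag{7}$$

**Proof:** Almost surely every $f_i$ is differentiable at every point of $\Gamma$. Fix $i$, a net point and a coordinate. The error of the difference quotient lies between $0$ and $\psi(t+h)-\psi(t)$, where $\psi$ is the right derivative along that coordinate and $t$ is that coordinate of the shift. Since $|\psi|\le L$, averaging over $t\in[0,\eta^3]$ bounds the mean error by $2Lh/\eta^3$.

The error therefore exceeds $\eta^2L$ with probability at most $2\eta^{2q+3}$. A union bound gives total failure probability at most $2mq\eta^2\le\eta$. Otherwise $\|b_i(x)-\nabla f_i(x)\|\le\sqrt q\,\eta^2L$ for all $i$ and $x$, which implies (7). □

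From now on, $\Gamma$ is fixed and satisfies (7).

**Thinning.** The input is an index set $H$ and a subspace $V\subset\mathbb R^m$ containing $\mathbf 1$. Set $w_i=1$ for $i\in H$. Split the other indices into at most $m/n+1$ blocks of size at most $n$. For a block $J$, consider the polytope
$$\Big\{w\in\mathbb R_+^J:\ \sum_{i\in J}(w_i-1)v_i=0\ \text{ for all }v\in V\Big\}.$$
It contains the vector of ones, and its vertices have at most $\dim V$ nonzero entries. Independently in each block, draw a random vertex whose mean is the vector of ones. The resulting $w$ satisfies $w\ge0$, $\mathrm Ew=\mathbf 1$ and $w^T\mathbf 1=m$. The weights in each block sum to at most $n$.

**Sweeping.** Given $w$, start with the region $D$. Let $c$ be the centroid of the current region, let $x$ be a nearest point of $\Gamma$, and let $a=B(x)^Tw$. Only rows with $w_i>0$ are evaluated. Delete all $z$ with $a^T(z-c)\ge0$. Repeat this $\lceil5q\sqrt n\rceil$ times, or until the region is empty.

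By Grünbaum's inequality, the final volume is less than $\eta^{2q}\operatorname{vol}D$. So for each $z\in D$, some point of $(1-\eta^2)z+\eta^2D$ has been deleted. That point is within $\eta$ of $z$, so $a^T(x-z)\le2\eta\|a\|$ at the step that deleted it.

Thus the convex sets $\{z\in D:a^T(x-z)>2\eta\|a\|\}$, one for each step, have empty intersection. By Helly's theorem, so do at most $q+1$ of them. The sweep returns the points $x$ of these steps. By (7), for every $z\in D$ some returned point $x$ satisfies
$$w^TB(x)(x-z)\le4m\zeta.\tag{8}$$

**Peeling.** Given $B(x)$, remove $4n^6+1$ successive layers of rows. Each layer is a maximum-volume basis, chosen from the remaining rows, of their span. It has at most $q$ rows, and is empty if that span is zero. By Cramer's rule, a row that is never removed is, for each layer, a combination of that layer's rows with coefficients in $[-1,1]$.

### 5.3 Procedure Listing

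**Given:** $D$, $\gamma$ and $m$. Put $T=\lceil8q/\gamma\rceil+(2q+1)(q+1)+1$.

**Find:** A point $X$ as in Theorem 1.

0. Draw $\Gamma$. Set $H=\emptyset$ and $V=\operatorname{span}\{\mathbf 1\}$.
1. Repeat for rounds $t=1,\dots,T$:
   - (a) Draw $w$ by thinning with $(H,V)$.
   - (b) Sweep with $w$.
   - (c) At each returned point $x$, evaluate all of $B(x)$. Add its columns to $V$ and the indices of its peeled rows to $H$.
2. For every $(q+2)$-tuple of points returned in Step 1, compute one Radon point. Call these points candidates.
3. Repeat until no candidate remains:
   - (a) Let $c$ be a centerpoint of the remaining candidates, and let $x$ be a nearest point of $\Gamma$.
   - (b) Evaluate $S(x)$ and $a=B(x)^T\mathbf 1$.
   - (c) Delete every candidate $z$ with $a^T(z-c)\ge0$.
4. Among the points $x$ of Step 3, return one with the smallest $S(x)$.

### 5.4 Proof of Theorem 1

**Work.** We have $\dim V=O(1)$ and $|H|=O(n^6)$, with constants depending on $q$ and $\gamma$. All sweeps together therefore cost $O(\sqrt n\,(n^6+m/n))=o(m)$ calls. Step 1(c) costs at most $T(q+1)^2m$ calls in total.

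There are at most $((q+1)T)^{q+2}$ candidates, and each repetition of Step 3 deletes at least a fraction $1/(q+1)$ of them. So Step 3 is repeated at most $1+(q+1)(q+2)\ln((q+1)T)$ times, at $(q+1)m$ calls each. Since $T=O(q^2+q/\gamma)$, part (a) follows.

**Notation.** Let $A$ be the matrix with rows $g_i^T$. For a point $x$, write $u=x-y$ and
$$R_i(x)=f_i(x)-f_i(y)-g_i^Tu,\qquad M(u)=n^6\|Au\|_\infty+(-\mathbf 1^TAu)_+.$$
Each $R_i$ is convex and nonnegative.

Consider a round that starts with $(H,V)$ and ends with $(H',V')$. Define
$$\nu(u)^2=\min_{v\in V}\sum_{i\notin H}\big((Au)_i-v_i\big)^2,$$
and define $\nu'$ in the same way from $(H',V')$. Their squares are quadratic forms, and $\nu'(u)\le\nu(u)\le\|Au\|_2$ for all $u$.

**Lemma 2** *Conditionally on earlier rounds, with probability at least $1-\eta/T$ the round returns a point $x$ with the following property. With $E=M(u)+n^2\nu(u)+7m\zeta$,*
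$$\mathbf 1^TAu\le E,\qquad \sum_{i\notin H'\setminus H}R_i(x)\le(4q+5)E,\qquad \nu'(u)\le\frac{2(q+1)E}{n^3}.\tag{9}$$

**Proof:** For $x\in\Gamma$, put
$$\rho=B(x)u-Au+\zeta\mathbf 1,\qquad \Lambda=-\mathbf 1^TAu+n^2\nu(u)+6m\zeta.$$
By (7), $\rho_i\ge R_i(x)\ge0$. If $\Lambda>0$, put $s_i=\min(n^6\rho_i/\Lambda,\,1)$. For fixed $x$, none of these quantities depends on the current $w$. We first establish two properties of $w$.

*First property.* Restrict $Au$ to the indices outside $H$, and project it orthogonally off the restriction of $V$. The residual has norm $\nu(u)$, and it has the same inner product with $w-\mathbf 1$ as $Au$. As $u$ varies, the residuals fill a space of dimension at most $q$.

For a unit vector $z$ in this space, $(w-\mathbf 1)^Tz$ is a sum of independent centered block terms. The term of block $J$ lies in an interval of length $2n\max_{i\in J}|z_i|$. Hoeffding's inequality gives
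$$\Pr\big(|(w-\mathbf 1)^Tz|>n^2/\sqrt q\big)\le2e^{-n^2/(2q)}.$$
Apply this to an orthonormal basis. Except with probability $2qe^{-n^2/(2q)}$,
$$|(w-\mathbf 1)^TAu|\le n^2\nu(u)\quad\text{for all }u.\tag{10}$$

*Second property.* Fix $x\in\Gamma$ with $\Lambda>0$. The variables $\chi_J=n^{-1}\sum_{i\in J}w_is_i$ are independent and lie in $[0,1]$, so $\mathrm Ee^{-\chi_J}\le e^{-\mathrm E\chi_J/2}$. By Markov's inequality, $\sum_J\chi_J\ge\frac12\sum_J\mathrm E\chi_J-n$ except with probability $e^{-n}$. Hence, except with probability $|\Gamma|e^{-n}$,
$$\sum_is_i\le2w^Ts+2n^2\quad\text{for all }x\in\Gamma\text{ with }\Lambda>0.\tag{11}$$
Since $|\Gamma|\le e^{(2q+1)\sqrt n}$, the two failure probabilities sum to at most $\eta/T$.

*Consequences.* Assume (10) and (11), and let $x$ be a returned point satisfying (8) with $z=y$. Then
$$0\le w^T\rho\le5m\zeta-\mathbf 1^TAu+n^2\nu(u)<\Lambda.$$
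In particular $\Lambda>0$, which gives the first inequality in (9). Also $w^Ts\le n^6$, so (11) gives $\sum_is_i\le4n^6$.

Thus at most $4n^6$ indices have $\rho_i>\Lambda/n^6$, and some layer of $B(x)$ contains none of them. For $j$ in that layer,
$$|b_j(x)^Tu|\le\|Au\|_\infty+\zeta+\Lambda/n^6\le E/n^6,$$
where we used $n^6\le m$. If $i\notin H'$, then row $i$ was not peeled. So $|b_i(x)^Tu|\le qE/n^6$, and $\rho_i\le(q+1)E/n^6$. Since either $s_i=1$ or $\rho_i=s_i\Lambda/n^6$, we obtain
$$\rho_i\le(q+1)E\,s_i/n^6\qquad(i\notin H').$$
Summing, and using $s_i^2\le s_i$,
$$\sum_{i\notin H'}\rho_i\le4(q+1)E,\qquad \sum_{i\notin H'}\rho_i^2\le4(q+1)^2E^2/n^6.$$

The first sum, together with $\sum_{i\in H}\rho_i\le w^T\rho\le E$, gives the second inequality in (9). The second sum gives the third inequality, because $Au+\rho=B(x)u+\zeta\mathbf 1$ lies in $V'$. □

With probability at least $1-2\eta\ge1-\varphi_m$, Lemma 1 holds and Lemma 2 holds in every round. Assume this. Let $x_t=y+u_t$ be the point given by Lemma 2 in round $t$. Call the round *good* if $n^2\nu(u_t)\le M(u_t)+7m\zeta$, and *bad* otherwise.

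**Few rounds are bad.** Consider the quadratic form
$$\Phi(u)=\nu(u)^2+\|Au\|_2^2/m$$
on $\mathbb R^q/\ker A$. It is positive definite and never increases from one round to the next. It stays between $\|Au\|_2^2/m$ and $2\|Au\|_2^2$. So its determinant can fall by a factor of at most $(2m)^q$ in total.

In a bad round, $E\le2n^2\nu(u_t)$, so (9) gives $\nu'(u_t)\le4(q+1)\nu(u_t)/n$. Also,
$$\nu(u_t)>n^4\|Au_t\|_\infty\ge n^4\|Au_t\|_2/\sqrt m.$$
In particular $\nu(u_t)>0$, so $u_t\notin\ker A$. The updated form $\Phi'$ satisfies
$$\Phi'(u_t)\le\big(16(q+1)^2n^{-2}+n^{-8}\big)\nu(u_t)^2\le\Phi(u_t)/n.$$
All eigenvalues of $\Phi'$ relative to $\Phi$ are at most $1$, and one is at most $1/n$. So the determinant falls by a factor of at least $n$. The number of bad rounds is therefore at most $q\ln(2m)/\ln n\le8q/\gamma$.

**Some candidate satisfies (2).** Take a maximum-volume basis $\{g_j\}$ among the rows of $A$. Consider the linear functionals $\pm n^6g_j^Tu$ and $-\mathbf 1^TAu$, of which there are at most $2q+1$. Each is at most $M(u)$. By Cramer's rule, their maximum is at least $M(u)/(q+1)$.

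There are more than $(2q+1)(q+1)$ good rounds. So a single functional $\lambda$ attains the maximum at $u_t$ in $q+2$ good rounds. Below, $C$ denotes constants depending only on $q$, and $J_t$ is the set of indices newly added to $H$ in round $t$. A good round has $E\le2M(u_t)+14m\zeta$. So in these $q+2$ rounds, (9) gives
$$\mathbf 1^TAu_t\le C\big(\lambda(u_t)+m\zeta\big),\qquad \sum_{i\notin J_t}R_i(x_t)\le C\big(\lambda(u_t)+m\zeta\big).\tag{12}$$

Let $x^\circ=y+u^\circ$ be the candidate computed from these $q+2$ points. The rounds split into disjoint groups $I_1$ and $I_2$ with
$$x^\circ=\sum_{t\in I_1}\alpha_tx_t=\sum_{t\in I_2}\alpha_tx_t,$$
where both sums are convex combinations. The sets $J_t$ are disjoint. So for each index $i$, one of the two groups has $i\notin J_t$ in all of its rounds. Since $R_i$ is convex and nonnegative,
$$R_i(x^\circ)\le\sum_{t\in I_1\cup I_2}\alpha_t\,R_i(x_t)\,\mathbf 1\{i\notin J_t\}.$$
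Sum over $i$, and use (12) and the linearity of $\lambda$. This gives $\sum_iR_i(x^\circ)\le C(\lambda(u^\circ)+m\zeta)$. Averaging the first part of (12) over $I_1$ gives the same bound for $\mathbf 1^TAu^\circ$. Hence
$$S(x^\circ)-S(y)=\mathbf 1^TAu^\circ+\sum_iR_i(x^\circ)\le C\big(M(u^\circ)+m\zeta\big).$$
For large $m$ we have $Cn^6\le m^\gamma$ and $Cm\eta\le\varphi_m^3$, so (2) holds.

**The output satisfies (1).** Consider the repetition of Step 3 that deletes $x^\circ$. There $a^T(x^\circ-c)\ge0$, $\|a\|\le2Lm$ and $\|x-c\|\le\eta$. By (7),
$$S(x^\circ)\ge S(x)+a^T(x^\circ-x)-m\zeta\ge S(x)-3m\zeta\ge S(X)-L\varphi_m^3.$$
This proves (1) and completes the proof of Theorem 1. □

## 6 CONCLUDING REMARKS AND FUTURE RESEARCH

For convex Lipschitz sample paths in fixed dimension, a bounded number of function values per replication meets a tolerance that the sample itself determines. Under the moment conditions of Section 4, RA then matches the error of exact sample-path solutions, in the sense of Theorem 3, without knowing their rate. Three questions remain.

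(i) Theorem 3 needs more than two moments of the subgradient at $x^*$. We do not know whether linear work suffices for heavier tails.

(ii) Outside the setting of Theorem 4, our comparison loses constant factors in both the error and the sample size. When $\Sigma$ is singular, it also says nothing about distance along the null space of $\Sigma$.

(iii) The threshold $m_0$ is very large and the differencing step is very small. A practical version, and the best dependence of the work on $q$, remain to be found.
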